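\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Sharp regret bounds for bandit optimization of approximately linear functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp regret bounds for approximately linear functions}
\institute{}
\maketitle

\begin{abstract}
We study adversarial bandit optimization on the $d$-dimensional Euclidean ball when each loss is within $\epsilon$ of a linear function. For $\epsilon\ge(\ln T)/\sqrt T$, we show that the minimax expected regret is, up to absolute constants,
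\[
\min\Big\{T,\ \epsilon T\sqrt{1+d/\ln(2+\epsilon^2T)}\Big\}.
\]
Thus the factor $\sqrt d$ in the known bound $\widetilde O(d\sqrt T+\sqrt d\,\epsilon T)$ can be reduced, and the coefficient of $\epsilon T$ is independent of $d$ once $\epsilon^2T\ge e^d$. Our algorithm runs in polynomial time and does not know $\epsilon$. It also has a high-probability guarantee against adaptive adversaries for every $\epsilon\ge0$, whose perturbation-free term is $O(\sqrt{dT\ln(3T/\gamma)})$ at confidence $1-\gamma$.
\end{abstract}

\section{Introduction}
In bandit optimization, a player repeatedly picks a point $y_t$ from a set $\K\subseteq\R^d$ and learns only the value $f_t(y_t)$ of a loss function selected by an adversary. After $T$ rounds, the player is judged by the regret
\[
\Reg=\sum_{t=1}^Tf_t(y_t)-\inf_{u\in\K}\sum_{t=1}^Tf_t(u).
\]

For linear losses on a Euclidean ball, regret $\widetilde O(\sqrt{dT})$ is attainable in expectation~\cite{BCK} and with high probability~\cite{Mayo}. Cheng, Hatano and Takimoto~\cite{CHT} consider losses on the ball that differ from linear functions by arbitrary perturbations of size at most $\epsilon$. Their main theorems state the bound $\widetilde O(d\sqrt T+d\sqrt\epsilon\,T+d\epsilon T)$. They also prove a lower bound $2\epsilon T$ and ask for the correct dependence on $d$.

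Work on corrupted linear bandits gives the better bound $\widetilde O(d\sqrt T+\sqrt d\,\epsilon T)$~\cite{LTWW}. Its second term is usually regarded as optimal because of a lower bound of Lattimore et al.~\cite{LSW}. However, that lower bound has a logarithm in the denominator, which can cancel the entire factor $\sqrt d$. We show that a player can really gain such a logarithm, and that on the ball the correct one is $\ln(\epsilon^2T)$. Write $\Lambda=\ln(3T/\gamma)$.

\begin{enumerate}
\item We give a polynomial-time algorithm that, without knowing $\epsilon$, guarantees
\[
\Reg\le\min_{1\le k\le d}\Big\{2^{O(k)}\sqrt{dT\Lambda}+O\big(\epsilon T\sqrt{d/k}\big)\Big\}
\]
with probability $1-\gamma$ against adaptive adversaries. The case $k=1$ already improves the bounds of~\cite{CHT,LTWW} on the ball. The case $k=d$ has an absolute constant in front of $\epsilon T$.
\item We prove the lower bound $\Omega(\min\{T,\epsilon T\sqrt{1+d/\ln(2+\epsilon^2T)}\})$ for all $d$, $T$ and $\epsilon$. As in~\cite{CHT}, the linear parts are fixed before the game.
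\item The two bounds agree up to absolute constants whenever $\epsilon\ge(\ln T)/\sqrt T$, with no condition relating $d$ and $T$.
\end{enumerate}

\section{Related Work}
For linear losses, Abernethy et al.~\cite{AHR} obtained $\sqrt T$-type expected regret efficiently. Lee et al.~\cite{LLWZ} and Zimmert and Lattimore~\cite{ZL} proved high-probability bounds on general action sets. On the ball, Bubeck et al.~\cite{BCK} obtained expected regret $O(\sqrt{dT\ln T})$, and Kerdreux et al.~\cite{KRAP} extended their method to curved sets. Mayo~\cite{Mayo} proved an anytime high-probability bound $\widetilde O(\sqrt{dT})$. Jacobsen et al.~\cite{JBIC} give a lower bound $\Omega(\sqrt{dT})$ for large $T$.

With misspecification, a term $\widetilde O(\sqrt d\,\epsilon T)$ appears in both stochastic~\cite{LSW,FGMZ} and adversarial~\cite{NO,LWZ,LTWW} models, and Foster et al.~\cite{FGMZ} adapt to unknown $\epsilon$. The lower bound of Lattimore et al.~\cite{LSW} uses $n$ nearly orthogonal actions and has order $\epsilon\min\{T,n\}\sqrt{d/\ln n}$. Cheng et al.~\cite{CHT2} and Di and Gu~\cite{DG} allow a total perturbation budget. With budget $\epsilon T$, their bounds contain a term of order at least $d\epsilon T$.

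\subsection{Comparison to Cheng et al.~\cite{CHT}, Liu et al.~\cite{LTWW} and Mayo~\cite{Mayo}}
\begin{enumerate}
\item \emph{Nonlinear loss estimates.} These works estimate the loss by a linear function on $\R^d$, whose bias can be of order $\sqrt d\,\epsilon$ or larger. We estimate it in a larger space, where the bias is $O(\epsilon\sqrt{d/k})$.
\item \emph{Unknown perturbation size.} The stated bounds of~\cite{CHT,LTWW} use $\epsilon$ for tuning. We choose $k$ by tests performed during the game.
\item \emph{Scope.} Liu et al.\ allow general action sets and a perturbation budget. We work on the ball with a uniform bound $\epsilon$, as in~\cite{CHT}. Mayo treats $\epsilon=0$, and the rate $\widetilde O(\sqrt{dT})$ in that case is due to~\cite{BCK,Mayo}.
\end{enumerate}

Several of our tools are borrowed. The potential and the sampling scheme come from~\cite{AR,BCK,KRAP}. Mayo~\cite{Mayo} shrinks the accumulated estimate to pay for its variance, and we use a constant-rate version of this idea. Our lifting combines Hilbert's identity, which embeds $\ell_2$ isometrically into $\ell_{2k}$~\cite{LV}, with the splitting into coordinate blocks used to approximate a ball by polytopes~\cite{Kochol} (see also~\cite{BF}). Restarting after a failed test is common in model selection~\cite{WDZ}.

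\section{Preliminaries}
We first fix notation and then describe the game.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, $e_i$ for the standard basis vectors and $[n]=\{1,\dots,n\}$. The expectation $\E_t$ is conditional on everything that precedes the player's draw in round $t$, including $f_t$. Quantities determined by this information are called predictable.

\subsection{Problem Setting}
The action set $\K$ is a Euclidean ball centered at the origin. After rescaling, it is the unit ball. Let $\epsilon\in[0,1]$.

\begin{definition}[\cite{CHT}]
A function $f$ on $\K$ is $\epsilon$-approximately linear if it has the form $f(x)=\theta^\top x+\sigma(x)$ with $\sup_{x\in\K}|\sigma(x)|\le\epsilon$.
\end{definition}

In round $t$ the adversary, knowing the past, selects an $\epsilon$-approximately linear function $f_t(x)=\theta_t^\top x+\sigma_t(x)$ with $|f_t|\le1$. In particular $\|\theta_t\|\le2$. The player draws $y_t\in\K$ and observes $f_t(y_t)$. This covers an adversary who picks the perturbation after seeing $y_t$: let $\sigma_t(y)$ be the value it would pick in response to $y$. All random quantities are assumed measurable.

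\section{Main Results}
This section describes the algorithm, states its guarantees and outlines the analysis.

\subsection{Mirror descent with isometric lifting}
For each \emph{level} $k\in[d]$, Lemma~\ref{lem:lift} provides a matrix $A_k\in\R^{N_k\times d}$ with nonzero rows $a_{k,i}$, and a norm $\tn{\cdot}_k$ on $\R^{N_k}$ with $\tn{A_kx}_k=\|x\|$. Let $\tn{\cdot}_{k,*}$ be the dual norm, and let $J_k$ be the gradient of $\frac12\tn{\cdot}_k^2$. We omit the level when it is clear.

Given $\gamma\in(0,1)$, set
\begin{gather*}
\Lambda=\ln\frac{3T}{\gamma},\qquad \delta=\sqrt{\frac{d\Lambda}{T}},\qquad \lambda_k=3\sqrt{\frac dk},\qquad V_k=9\cdot128^kd,\qquad \eta_k=\frac{\delta}{V_k},\\
B_k=400k^2V_k\Lambda/\delta=3600\,k^2\,128^k\sqrt{dT\Lambda}.
\end{gather*}
Let $L$ be the largest $k\in[d]$ with $B_k\le T$. If there is none, the player always plays $0$. Otherwise $\delta<1$, and the player runs Algorithm~\ref{alg}.

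The algorithm proceeds in phases. Phase $j$ runs mirror descent at level $j$, with mean actions $x_t$, while the higher levels monitor its regret. Define the affine function
\[
D_t(u)=1+\|x_t\|^2-2u^\top x_t=\|u-x_t\|^2+1-\|u\|^2,
\]
which is nonnegative on $\K$. For a set $I$ of rounds and the loss estimates $g_t^k$ of Algorithm~\ref{alg}, the test statistic of level $k$ is
\begin{equation}\label{eq:U}
U_k(I)=\max_{\tn{w}_{k,*}\le1}\ \sum_{t\in I}\Big[\ip{g_t^k}{J_k(A_kx_t)-w}+\frac{\delta}{16kp_t}D_t(A_k^\top w)\Big].
\end{equation}

\begin{algorithm}[t]
\caption{Mirror descent with isometric lifting}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\gamma$
\State Initialize $j=1$, $z_1=0\in\R^{N_1}$ and $I=\emptyset$.
\For{$t=1,\dots,T$}
\State Let $p_t=1/(1+\tn{z_t}_j)$, $w_t=p_tJ_j(z_t)$ and $x_t=A_j^\top w_t$.
\State Draw one of the following outcomes:
\Statex \qquad -- with probability $1-p_t$, set $y_t=x_t/(1-p_t)$;
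\Statex \qquad -- for each $(k,i,s)$ with $k\in[L]$, $i\in[N_k]$, $s\in\{\pm1\}$,
\Statex \qquad\quad with probability $p_t/(2^{k+1}N_k)$, set $y_t=s\,a_{k,i}/\|a_{k,i}\|$;
\Statex \qquad -- with the remaining probability $2^{-L}p_t$, set $y_t=0$.
\State Play $y_t$ and observe $f_t(y_t)$.
\State If $(k,i,s)$ was drawn, let $g_t^k=2^kN_k\,p_t^{-1}s\,\|a_{k,i}\|f_t(y_t)\,e_i$.
\Statex \qquad For every level $k$ that was not drawn, let $g_t^k=0$.
\State Let $z_{t+1}=z_t-\eta_j(g_t^j+\delta z_t)$.
\State If $\tn{z_{t+1}}_j>1/\delta-1$, scale $z_{t+1}$ down to norm $1/\delta-1$.
\State Add $t$ to $I$.
\If{$U_k(I)>3B_k$ for some $k$ with $j<k\le L$}
\State Set $j\gets j+1$, $z_{t+1}\gets0\in\R^{N_j}$ and $I\gets\emptyset$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The objective in \eqref{eq:U} is affine in $w$, so its maximum is a running sum plus the norm of another running sum. Each row of $A_k$ has at most $k$ nonzero entries and $N_k\le8^kd$. A round therefore takes $O(\sum_{k\le L}kN_k)=O(V_L)=O(T)$ real operations, counting roots as single operations. The matrices are built from one-dimensional Gauss--Hermite rules in $d\,2^{O(L)}=\mathrm{poly}(T)$ operations.

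Below, $C$ denotes an absolute constant. We have not optimized the constants.

\begin{theorem}\label{thm:exp}
Let $T\ge3$ and $\gamma=1/T$. For every $\epsilon\in[0,1]$ and every adaptive adversary, the algorithm satisfies
\[
\E[\Reg]\le C\sqrt{dT\ln T}+C\epsilon T\sqrt{1+\frac{d}{\ln(2+\epsilon^2T/\ln T)}}.
\]
If $\epsilon\ge(\ln T)/\sqrt T$, then $\E[\Reg]\le C\epsilon T\sqrt{1+d/\ln(2+\epsilon^2T)}$.
\end{theorem}

\begin{theorem}\label{thm:hp}
For every $\epsilon\in[0,1]$ and every adaptive adversary, with probability at least $1-\gamma$ the algorithm satisfies
\begin{align}
\Reg&\le\min_{k\in[d]}\Big\{2^{9k+15}\sqrt{dT\Lambda}+57\,\epsilon T\sqrt{d/k}\Big\}\label{eq:tradeoff}\\
&\le C\sqrt{dT\Lambda}+C\epsilon T\sqrt{1+\frac{d}{\ln(2+\epsilon^2T/\Lambda)}}.\label{eq:closed}
\end{align}
\end{theorem}

\subsection{Analysis}
Fix a phase and a comparator $u\in\K$. We represent $u$ by $w=J(Au)$, which satisfies $A^\top w=u$. With $\ell_t=\E_t[g_t]$, the linear regret $\sum_t\theta_t^\top(y_t-u)$ of the phase is
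\begin{multline*}
\underbrace{\sum_t\ip{g_t}{w_t-w}}_{\textsc{Reg-Term}}
+\underbrace{\sum_t\big[\theta_t^\top(y_t-x_t)+\ip{\ell_t-g_t}{w_t-w}\big]}_{\textsc{Deviation-Term}}\\
+\underbrace{\sum_t\ip{A\theta_t-\ell_t}{w_t-w}}_{\textsc{Error-Term}}.
\end{multline*}

At level $k$, the \textsc{Error-Term} is at most $2\lambda_k\epsilon$ per round. The lifted norm preserves the length of $\theta_t$, while it assigns norm at most $\lambda_k\epsilon$ to every perturbation. Exact isometry matters here, since a constant distortion would cause linear regret even when $\epsilon=0$.

The lifted norm is also smooth, so the \textsc{Reg-Term} exceeds its Euclidean counterpart only by a factor $2^{O(k)}$. The shrinkage $\delta z_t$ in the update produces a negative term in the regret bound. Half of this term absorbs the comparator-dependent part of the \textsc{Deviation-Term}. The other half absorbs the noise of the tests. As a result, the algorithm moves up a level only when $\epsilon$ is large enough to justify the cost.

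\section{Proof}
We state the properties of the lifting, then the lemmas on the algorithm, and then prove the theorems. The proofs of Lemmas~\ref{lem:lift}--\ref{lem:test} are in the appendix.

\subsection{Isometric lifting}
\begin{lemma}\label{lem:lift}
For every $k\in[d]$ there are a matrix $A\in\R^{N\times d}$ with nonzero rows $a_i$, and a partition of $[N]$ into $\lceil d/k\rceil$ groups $G$ of size at most $8^k$, such that the norm $\tn{z}=(\sum_G\|z_G\|_{2k}^2)^{1/2}$ has the following properties.
\begin{enumerate}
\item[(a)] $\tn{Ax}=\|x\|$ for all $x\in\R^d$.
\item[(b)] $\|a_i\|\le2$ for all $i$. If $|z_i|\le\|a_i\|$ for all $i$, then $\tn{z}\le\lambda_k$.
\item[(c)] $\tn{z}\le\|z\|\le8^{k/2}\tn{z}$ and $\|w\|\le\tn{w}_*$ for all $z,w\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
At level $k$, the map $J$ is positively homogeneous, and
\begin{gather}
\ip{J(z)}{z}=\tn{z}^2,\qquad \tn{J(z)}_*=\tn{z},\label{eq:J}\\
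A^\top J(Ax)=x,\qquad \|A^\top w\|\le\tn{w}_*,\label{eq:A}\\
\tn{z+h}^2\le\tn{z}^2+2\ip{J(z)}{h}+2k\tn{h}^2,\label{eq:smooth}\\
\tn{z}^2-2\ip{z}{w}+\tn{w}_*^2\ge\tfrac1{2k}\tn{w-J(z)}_*^2.\label{eq:convex}
\end{gather}
\end{lemma}

In particular $\|x_t\|\le\tn{w_t}_*=1-p_t$, so $y_t\in\K$. The rescaling step ensures $p_t\ge\delta$, and the random signs give $\E_t[y_t]=x_t$.

\subsection{Useful lemmas}
In this subsection we assume that $L$ exists. Call a level $k$ \emph{admissible} if $k\le L$ and $\lambda_k\epsilon\le1$. If $k$ is admissible, so are $k+1,\dots,L$.

\begin{lemma}\label{lem:est}
Let $k$ be admissible and $\ell_t^k=\E_t[g_t^k]$. In every round,
\[
\tn{\ell_t^k-A_k\theta_t}_k\le\lambda_k\epsilon,\qquad \E_t\|g_t^k\|^2\le V_k/p_t,\qquad \|g_t^k\|\le V_k/(2p_t).
\]
\end{lemma}

The next lemma controls all comparators at once, with no dependence on the dimension. We derive it from a pathwise online-learning inequality, in the spirit of Rakhlin and Sridharan~\cite{RS}.

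\begin{lemma}\label{lem:dev}
Let $H\ge2$, and let $\mu_t\in[0,1]$ and $c_t\in\R^N$ be predictable, with $\|c_t\|\le1$. Let $\xi_t\in\R^N$ be martingale differences with $\|\xi_t\|\le H$ and $\E_t\|\xi_t\|^2\le H\mu_t$. With probability at least $1-e^{-2\Lambda}$, for all $n\le T$ and all $\|w\|\le1$,
\[
\sum_{t\le n}\ip{\xi_t}{w-c_t}\le\sum_{t\le n}\mu_t\|w-c_t\|^2+11H\Lambda.
\]
\end{lemma}

Let $I_j$ be the set of rounds in phase $j$. A \emph{prefix} of $I_j$ is an initial segment of it.

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-\gamma$ on which the following hold.
\begin{enumerate}
\item[(a)] For all admissible $j$, prefixes $I$ of $I_j$ and $\tn{w}_{j,*}\le1$,
\[
\sum_{t\in I}\ip{\ell_t^j-g_t^j}{w_t-w}\le\sum_{t\in I}\frac{\delta}{8jp_t}\|w-w_t\|^2+B_j.
\]
\item[(b)] For all admissible $k$, all $j<k$, prefixes $I$ of $I_j$ and $\tn{w}_{k,*}\le1$,
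\[
\Big|\sum_{t\in I}\ip{\ell_t^k-g_t^k}{J_k(A_kx_t)-w}\Big|\le\sum_{t\in I}\frac{\delta}{16kp_t}D_t(A_k^\top w)+B_k.
\]
\item[(c)] For all admissible $j$, $\sum_{t=1}^Tp_t\|g_t^j\|^2\le2V_jT+2V_j^2\Lambda/\delta$.
\item[(d)] $\sum_{t=1}^T\theta_t^\top(y_t-x_t)\le4\sqrt{T\Lambda}$.
\end{enumerate}
\end{lemma}

The rest of the argument is deterministic. The following lemma bounds the regret within a phase, with an additional nonnegative term on the left.

\begin{lemma}\label{lem:phase}
On $\mathcal E$, for all admissible $j$, prefixes $I$ of $I_j$ and $u\in\K$,
\[
\sum_{t\in I}\Big[\theta_t^\top(x_t-u)+\frac{\delta}{8jp_t}D_t(u)\Big]\le2B_j+2\lambda_j\epsilon|I|.
\]
\end{lemma}

Let $R(I)=\max_{u\in\K}\sum_{t\in I}\theta_t^\top(x_t-u)$. A small test statistic certifies that $R(I)$ is small, and a large one certifies that $\epsilon$ is large.

\begin{lemma}\label{lem:test}
On $\mathcal E$, let $k$ be admissible, let $j<k$ and let $I$ be a prefix of $I_j$.
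\begin{enumerate}
\item[(a)] $R(I)\le U_k(I)+B_k+2\lambda_k\epsilon|I|$.
\item[(b)] If $j$ is also admissible, then $U_k(I)\le2B_k+4\lambda_j\epsilon T$.
\end{enumerate}
\end{lemma}

Both theorems rest on the following consequence.

\begin{lemma}\label{lem:total}
On $\mathcal E$, $\Reg\le5kB_k+19\lambda_k\epsilon T$ for every $k\in[d]$.
\end{lemma}
\begin{proof}
If $k$ is not admissible, then $B_k>T$ or $\lambda_k\epsilon>1$, and the claim follows from $\Reg\le2T$. Let $k$ be admissible, and let $m$ be the last nonempty phase.

Consider a nonempty phase $j<k$, and let $I$ be $I_j$ without its last round. The phase did not end within $I$, so $U_k(I)\le3B_k$. The last round contributes at most $4\le B_k$ to $R(I_j)$. By Lemma~\ref{lem:test}(a),
\[
R(I_j)\le5B_k+2\lambda_k\epsilon|I_j|.
\]

For $k\le j\le m$, Lemma~\ref{lem:phase} gives $R(I_j)\le2B_j+2\lambda_k\epsilon|I_j|$. If $m>k$, then level $m-1$ is admissible, and its phase ended because $U_{k'}(I_{m-1})>3B_{k'}$ for some $k'\ge m$. Lemma~\ref{lem:test}(b) then gives $B_m\le B_{k'}<4\lambda_k\epsilon T$. Since $B_{j+1}\ge2B_j$, in all cases
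\[
\sum_{j=k}^m2B_j\le4B_k+16\lambda_k\epsilon T.
\]

Finally, by Lemma~\ref{lem:event}(d) and $|\sigma_t|\le\epsilon$,
\[
\Reg\le\sum_{j\le m}R(I_j)+4\sqrt{T\Lambda}+2\epsilon T.
\]
The claim follows because $4\sqrt{T\Lambda}\le B_k$ and $2\le\lambda_k$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}
\begin{proof}
With probability at least $1-\gamma$, the bound of Lemma~\ref{lem:total} holds for all $k\in[d]$. If $L$ does not exist, that bound holds surely, because every $B_k$ exceeds $T$. Since $k^3\le4^k$, we have $5kB_k\le2^{9k+15}\sqrt{dT\Lambda}$. This proves \eqref{eq:tradeoff}.

For \eqref{eq:closed}, let $s=\epsilon^2T/\Lambda$, so that $\epsilon T\sqrt d=\sqrt s\sqrt{dT\Lambda}$. If $s<2^{36}$, the choice $k=1$ gives $O(\sqrt{dT\Lambda})$. Otherwise take $k=\min\{d,\lfloor(\log_2s)/36\rfloor\}$. Then $\sqrt s\ge2^{18k}$, so
\[
2^{9k}\sqrt{dT\Lambda}\le2^{-9k}\epsilon T\sqrt d\le\epsilon T\sqrt{d/k}.
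\]
Moreover $d/k\le\max\{1,72d/\log_2s\}$ and $\log_2s\ge\ln(2+s)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
With $\gamma=1/T$, the failure event of Theorem~\ref{thm:hp} contributes at most $2$ to the expectation. The first bound follows from $\Lambda\le3\ln T$ and $\ln(2+x/3)\ge\frac13\ln(2+x)$ for $x\ge0$.

Now suppose $S=\epsilon^2T\ge\ln^2T$. Then $S\ge1$ and
\[
\ln\Big(2+\frac S{\ln T}\Big)\ge\ln(2+\sqrt S)\ge\tfrac12\ln(2+S),\qquad
\ln T\le\sqrt S\le\frac{2S}{\ln(2+S)}.
\]
Substituting these into the first bound gives the second. \qed
\end{proof}

\section{Lower bound}
We now show that Theorem~\ref{thm:exp} has the correct dependence on $\epsilon$.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. For all $d,T\ge1$, all $\epsilon\in(0,1]$ and every player, even one who knows $\epsilon$, there is an adversary who fixes $\theta_1,\dots,\theta_T$ before the game and forces
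\[
\E[\Reg]\ge c\min\Big\{T,\ \epsilon T\sqrt{1+d/\ln(2+\epsilon^2T)}\Big\}.
\]
If the perturbation functions must also be fixed before the game, the same bound holds with $\ln(2+d\epsilon^2T)$ in place of $\ln(2+\epsilon^2T)$.
\end{theorem}

\begin{corollary}
For $d\ge1$, $T\ge3$ and $(\ln T)/\sqrt T\le\epsilon\le1$, the minimax expected regret is
$\Theta\big(\min\{T,\epsilon T\sqrt{1+d/\ln(2+\epsilon^2T)}\}\big)$.
This holds for adaptive perturbations, whether the linear parts are oblivious or adaptive and whether or not $\epsilon$ is known.
\end{corollary}

The corollary combines Theorems~\ref{thm:exp} and~\ref{thm:low} with $\Reg\le2T$.

Our adversary hides a vector $Z$ and rounds each loss toward a public estimate $m_t$ of $Z$. When the player finds a direction in which $m_t$ is wrong, the adversary occasionally corrects it. Lazy corrections of this kind appear in private query release~\cite{HR}. We bound the leaked information by the size of the corrections, and then bound the corrections by the leaked information.

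\paragraph{Construction.}
Let $\epsilon\le1/2$ and $\kappa\ge3$. Set
\[
M=\max\{\sqrt{800\kappa},\,4\epsilon\sqrt d\},\qquad \tau=\epsilon/M,\qquad \rho_n=\min\{1,d\epsilon^2n^2\}\quad(n\in\mathbb Z).
\]
Draw $Z$ uniformly from $\{\pm1\}^d$. Independently for each $t$, let $4\xi_t$ consist of the first $d$ coordinates of a uniform unit vector in $\R^{d+6}$. Put $\theta_t=\tau Z+\xi_t$, so that $\|\theta_t\|\le1/2$.

Start with $m_1=0$. For a unit vector $v$, let $n_t(v)$ be $(Z-m_t)^\top v/M$ rounded toward zero to an integer. Define
\begin{equation}\label{eq:hard}
f_t(rv)=r\big(\tau m_t^\top v+\epsilon n_t(v)+\xi_t^\top v\big),\qquad 0\le r\le1.
\end{equation}
Then $|f_t(rv)-\theta_t^\top rv|=r\tau|Mn_t(v)-(Z-m_t)^\top v|\le\epsilon$, and hence $|f_t|\le1$.

After the player chooses $y_t$, put $v_t=y_t/\|y_t\|$ (or $v_t=e_1$ if $y_t=0$) and $n_t=n_t(v_t)$. Draw a fresh coin $b_t\in\{0,1\}$ with mean $\rho_{n_t}$, and set
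\[
m_{t+1}=m_t+Mb_tn_tv_t,\qquad O_t=(b_tn_t,\ \epsilon n_t+\xi_t^\top v_t).
\]
Fix a deterministic player. By \eqref{eq:hard} and induction, $y_t$, $v_t$ and $m_t$ are functions of $O_1,\dots,O_{t-1}$. Let $\mathcal I$ be the mutual information between $Z$ and $O=(O_1,\dots,O_T)$. It is at most $d\ln2$, hence finite.

For fixed $m$ we have $\E\exp(Z^\top m-\|m\|^2/2)\le1$. The Donsker--Varadhan inequality $\E_P\varphi\le\KL(P\|Q)+\ln\E_Qe^\varphi$, applied to the joint law of $(Z,O)$ and the product of its marginals as in~\cite{RZ}, therefore gives
\begin{equation}\label{eq:DV}
\E\big[Z^\top m(O)-\tfrac12\|m(O)\|^2\big]\le\mathcal I
\end{equation}
for every bounded vector-valued function $m(O)$.

\begin{lemma}\label{lem:info}
We have $\E\sum_tb_tn_t^2\le2\mathcal I/M^2$ and $\mathcal I\le800\,d\epsilon^2Te^{-\kappa}$.
\end{lemma}
\begin{proof}
Rounding toward zero gives $n_t(Z-m_t)^\top v_t\ge Mn_t^2$. Hence
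\[
\|Z-m_t\|^2-\|Z-m_{t+1}\|^2\ge M^2b_tn_t^2.
\]
Summing shows that $\|m_{T+1}\|\le2\sqrt d$ and $M^2\sum_tb_tn_t^2\le2Z^\top m_{T+1}-\|m_{T+1}\|^2$. The first claim follows from \eqref{eq:DV}.

For the second claim, write $\Hel(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. We use the standard comparison
\begin{equation}\label{eq:KLH}
\KL(P\|Q)\le\big(2+\ln(1/\alpha)\big)\Hel(P,Q)\qquad\text{if }Q\ge\alpha P,\ \alpha\in(0,1].
\end{equation}
To see it, note that $\KL(P\|Q)=\int F(\sqrt{dP/dQ})\,dQ$ for $F(x)=x^2\ln x^2-x^2+1$. This function has $F(1)=F'(1)=0$ and $F''\le4+2\ln(1/\alpha)$ on $(0,\alpha^{-1/2}]$.

For every unit vector $v$, the variable $4\xi_t^\top v$ has density $\phi(x)\propto(1-x^2)_+^\beta$, where $\beta=(d+3)/2\ge2$. Integration by parts gives
\[
\int\frac{(\phi')^2}{\phi}=\frac{\beta(2\beta+1)}{\beta-1}\le10d.
\]
The function $\sqrt\phi$ is Lipschitz, and its derivative has squared $L^2$ norm at most $10d/4$. Therefore the laws of $\xi_t^\top v$ and $s+\xi_t^\top v$ have $\Hel\le(4s)^2\cdot10d/4=40ds^2$.

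Given $Z,O_1,\dots,O_{t-1}$, the law of $O_t$ is a product measure $P_{n_t}$ that depends only on $n_t$. Since $\Hel$ is subadditive on products,
\[
\Hel(P_n,P_0)\le2\rho_n+\min\{2,40d\epsilon^2n^2\}\le42\rho_n.
\]
Let $Q=\sum_n\alpha_nP_n$, where $\alpha_n=e^{-\kappa n^2}$ for $n\ne0$ and $\alpha_0=1-\sum_{n\ne0}\alpha_n$. As $\kappa\ge3$, we have $\sum_{n\ne0}n^2\alpha_n\le3e^{-\kappa}$ and $\alpha_0\ge1/2$. Convexity and $\rho_n\le n^2\rho_1$ give
\[
\Hel(P_0,Q)\le126\rho_1e^{-\kappa}\le7\rho_1.
\]
For $n\ne0$ it follows that $\Hel(P_n,Q)\le2(42\rho_n+7\rho_1)\le98\rho_n$. By \eqref{eq:KLH},
\[
\KL(P_0\|Q)\le400\,d\epsilon^2e^{-\kappa},\qquad \KL(P_n\|Q)\le200\,\kappa n^2\rho_n\quad(n\ne0).
\]
The chain rule for mutual information now yields
\[
\mathcal I\le\sum_{t=1}^T\E\,\KL(P_{n_t}\|Q)\le400\,d\epsilon^2Te^{-\kappa}+200\kappa\,\E\sum_{t=1}^Tb_tn_t^2.
\]
By the first claim and $M^2\ge800\kappa$, the last term is at most $\mathcal I/2$. \qed
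\end{proof}

\begin{proof}[of Theorem~\ref{thm:low}]
Regret $2\epsilon T$ can always be forced, as shown in~\cite{CHT}. Take $\theta_t=0$, and let every $f_t$ equal $\epsilon$ except at one common, uniformly random point, where it equals $-\epsilon$. This settles the case $\epsilon>1/2$.

For $\epsilon\le1/2$, use the construction with $\kappa=\ln(6400(1+\epsilon^2T))$. Lemma~\ref{lem:info} gives $\mathcal I\le d/8$. Applying \eqref{eq:DV} to $m(O)=-\frac{\sqrt d}{2}y_t$ gives $\E[Z^\top y_t]\ge-\sqrt d/2$. The noise $\xi_t$ is centered and independent of $(Z,y_t)$. Comparing with $u=-Z/\sqrt d$, we obtain
\begin{equation}\label{eq:lowreg}
\E[\Reg]\ge\tau\sum_{t=1}^T\big(\sqrt d+\E[Z^\top y_t]\big)-2\epsilon T\ge\tfrac14\tau\sqrt d\,T-2\epsilon T.
\end{equation}
The adversary's strategy does not depend on the player, so this extends to randomized players by conditioning on their random seed. The better of the two adversaries forces expected regret at least
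\[
\max\big\{2\epsilon T,\ \tfrac14\tau\sqrt d\,T-2\epsilon T\big\}\ge\tfrac13\big(\tfrac14\tau\sqrt d\,T+2\epsilon T\big).
\]
Since $\tau\sqrt d=\min\{1/4,\epsilon\sqrt{d/(800\kappa)}\}$ and $\kappa\le14\ln(2+\epsilon^2T)$, the first statement follows.

For the second statement, take $\kappa=\ln(6400(1+d\epsilon^2T))$, so that $\mathcal I\le1/8$. Since $b_t=1$ implies $n_t\ne0$, Lemma~\ref{lem:info} shows that a correction ever occurs with probability at most $1/(4M^2)\le1/8$. Now consider the adversary who keeps $m_t=0$ throughout. Its loss functions are fixed before the game. Using the same $Z$ and $\xi_t$, the two games have identical actions with probability at least $7/8$. In the new game, therefore, $\E[Z^\top y_t]\ge-\sqrt d/2-2\sqrt d/8=-3\sqrt d/4$. So \eqref{eq:lowreg} still holds, and we conclude as before. \qed
\end{proof}

\section{Conclusion}
We determined the minimax regret for $\epsilon$-approximately linear losses on the ball up to absolute constants when $\epsilon\ge(\ln T)/\sqrt T$. A single polynomial-time algorithm attains it for all such $\epsilon$. For smaller $\epsilon$ our upper bound is $\widetilde O(\sqrt{dT})$, and we do not determine the optimal logarithmic factor. It also remains open to find the sharp rate for other action sets, and to decide whether $\ln(d\epsilon^2T)$ or $\ln(\epsilon^2T)$ is correct when the perturbations are fixed in advance.

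\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
For each $r\le k$ there is a probability measure on $\R^r$ with at most $\binom{r+2k}{r}\le8^k$ atoms whose moments up to degree $2k$ are those of the standard Gaussian. For $r=1$, take the Gauss--Hermite rule with $k+1$ nodes. For $r>1$, take the product of the measures for $r-1$ and $1$, and reduce its support by Carath\'eodory's theorem applied to the vector of nonconstant monomials. This reduction is linear algebra on systems of size $2^{O(k)}$.

Let $h_i$ be the nonzero atoms and $\omega_i$ their weights. Put $a_i=(\omega_i/(2k-1)!!)^{1/(2k)}h_i$. The Gaussian moment formulas give Hilbert's identity
\[
\sum_i(a_i^\top x)^{2k}=\|x\|^{2k}\qquad(x\in\R^r),
\]
and also
\[
\sum_i\|a_i\|^{2k}=\prod_{l=0}^{k-1}\frac{r+2l}{1+2l}\le\prod_{l=0}^{k-1}\frac{k+l}{1+l}=\binom{2k-1}{k}\le4^k.
\]

Split $[d]$ into $\lceil d/k\rceil$ blocks of size at most $k$. Apply this construction to each block, pad the vectors with zeros, and let them form one group of rows of $A$. The first display gives (a). The second gives $\|a_i\|\le2$. It also gives $\|z_G\|_{2k}\le2$ when $|z_i|\le\|a_i\|$ for all $i$, and then $\tn{z}\le2\sqrt{2d/k}\le\lambda_k$. Part (c) follows by comparing $\ell_2$ with $\ell_{2k}$ in each group, and by duality. \qed
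\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Let $q=2k$. For $i\in G$ we have $J(z)_i=z_i^{q-1}/\|z_G\|_q^{q-2}$, with value $0$ if $z_G=0$. The dual norm is $(\sum_G\|w_G\|_{q/(q-1)}^2)^{1/2}$. Homogeneity and \eqref{eq:J} follow by substitution. Differentiating $\frac12\tn{Ax}^2=\frac12\|x\|^2$ gives the first part of \eqref{eq:A}. The second part follows from $x^\top A^\top w\le\tn{Ax}\,\tn{w}_*=\|x\|\,\tn{w}_*$.

The function $\frac12\|z\|_q^2$ is $C^1$, and its Hessian is invariant under scaling of $z\ne0$. At $\|z\|_q=1$, its second derivative in direction $h$ is
\[
(q-1)\sum_iz_i^{q-2}h_i^2-(q-2)\Big(\sum_iz_i^{q-1}h_i\Big)^2\le(q-1)\|h\|_q^2,
\]
by H\"older's inequality. Integrating twice and summing over the groups proves \eqref{eq:smooth}. Consequently, for every $h$,
\[
\tn{w}_*^2\ge2\ip{w}{z+h}-\tn{z+h}^2\ge2\ip{w}{z}-\tn{z}^2+2\ip{w-J(z)}{h}-2k\tn{h}^2.
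\]
Maximizing over $h$ proves \eqref{eq:convex}. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
For $s=\pm1$, define $F^s\in\R^N$ by $F_i^s=s\|a_i\|f_t(sa_i/\|a_i\|)$. Then $|F_i^s-(A\theta_t)_i|\le\epsilon\|a_i\|$, so $\tn{F^s-A\theta_t}\le\lambda_k\epsilon$ by Lemma~\ref{lem:lift}(b). The first claim follows because $\ell_t^k=(F^1+F^{-1})/2$.

By admissibility, $\tn{F^s}\le\|\theta_t\|+1\le3$, and hence $\|F^s\|^2\le9\cdot8^k$. Since $N\le8^kd$,
\[
\E_t\|g_t^k\|^2=\frac{2^kN}{p_t}\cdot\frac{\|F^1\|^2+\|F^{-1}\|^2}{2}\le\frac{V_k}{p_t}.
\]
Finally, $\|g_t^k\|\le2\cdot2^kN/p_t\le V_k/(2p_t)$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dev}}
\begin{proof}
Let $S_n=H+\sum_{t\le n}\mu_t$ and
\[
G_n(w)=-H\|w\|^2+\sum_{t\le n}\big(\ip{\xi_t}{w-c_t}-\mu_t\|w-c_t\|^2\big),\qquad G_n^*=\max_{\|w\|\le1}G_n(w).
\]
Let $\hat w_t$ maximize $G_{t-1}$ over the unit ball, and put $h_t=\hat w_t-c_t$. Both are predictable. For $\|w\|\le1$, strong concavity gives $G_{t-1}(w)\le G_{t-1}^*-S_{t-1}\|w-\hat w_t\|^2$. We also have $\|w-c_t\|^2\ge\frac12\|h_t\|^2-\|w-\hat w_t\|^2$ and $S_{t-1}-\mu_t\ge S_{t-1}/2$. Maximizing over $w-\hat w_t$ therefore yields
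\[
G_t^*-G_{t-1}^*\le Y_t-\frac{\mu_t}{2}\|h_t\|^2,\qquad\text{where } Y_t=\ip{\xi_t}{h_t}+\frac{\|\xi_t\|^2}{2S_{t-1}}.
\]
The assumptions, together with $\|h_t\|\le2$ and $S_{t-1}\ge H$, give
\[
Y_t\le4H,\qquad \E_tY_t\le\frac{H\mu_t}{2S_{t-1}},\qquad \E_tY_t^2\le2H\mu_t\|h_t\|^2+\frac{H^2\mu_t}{2S_{t-1}}.
\]
Using $e^x\le1+x+x^2$ for $x\le1$, we get
\[
4H\ln\E_te^{Y_t/(4H)}\le\E_tY_t+\frac{\E_tY_t^2}{4H}\le\frac{\mu_t}{2}\|h_t\|^2+\frac{H\mu_t}{S_{t-1}}.
\]
Thus $\exp\big(G_n^*/(4H)-\frac14\sum_{t\le n}\mu_t/S_{t-1}\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it never exceeds $e^{2\Lambda}$ with probability at least $1-e^{-2\Lambda}$.

Since $x\le2\ln(1+x)$ on $[0,1]$, we have $\sum_t\mu_t/S_{t-1}\le2\ln(S_T/H)\le2\Lambda$. On the event above, $G_n^*\le10H\Lambda$ for all $n$. Adding $H\|w\|^2\le H\Lambda$ completes the proof. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}
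\begin{proof}
Fix an admissible $k$ and a phase $j\le k$. The indicator $\chi_t$ of $t\in I_j$ is predictable. By Lemma~\ref{lem:est} and $p_t\ge\delta$, Lemma~\ref{lem:dev} applies to
\[
\xi_t=\pm\chi_t(g_t^k-\ell_t^k),\qquad \mu_t=\frac{\chi_t\delta}{32k^2p_t},\qquad H=\frac{32k^2V_k}{\delta},
\]
and $11H\Lambda\le B_k$. The dual unit ball lies in the Euclidean unit ball by Lemma~\ref{lem:lift}(c).

For (a), take $k=j$, the positive sign, and $c_t=w_t$ during the phase (and $c_t=0$ otherwise). For (b), take both signs and $c_t=J_k(A_kx_t)$. By \eqref{eq:convex} with $z=A_kx_t$, every $w$ with $\tn{w}_{k,*}\le1$ satisfies
\[
\|w-c_t\|^2\le2k\big(\|x_t\|^2-2x_t^\top A_k^\top w+1\big)=2kD_t(A_k^\top w).
\]

For (c), let $X_t=\delta p_t\|g_t^j\|^2/V_j^2$. Then $X_t\in[0,1]$ and $\E_tX_t\le\delta/V_j$, so $\E_te^{X_t}\le1+2\E_tX_t\le e^{2\delta/V_j}$. By Markov's inequality, $\sum_tX_t\le2\delta T/V_j+2\Lambda$ except with probability $e^{-2\Lambda}$.

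For (d), the summands are martingale differences with conditional range of length at most $4$. By the Azuma--Hoeffding inequality, (d) fails with probability at most $e^{-2\Lambda}$.

We have used at most $L^2+L+1\le3T^2$ events, each failing with probability at most $e^{-2\Lambda}=\gamma^2/(9T^2)$. A union bound completes the proof. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}
\begin{proof}
We omit the level $j$ from $A$, $J$, $V$, $\eta$, $g_t$ and $\ell_t$, and use $\delta T=d\Lambda/\delta\le V\Lambda/\delta$. Suppose first that $\|u\|\le1-\delta$. Let $w=J(Au)$, so that $A^\top w=u$ and $\tn{w}_*=\|u\|$. Define
\[
\Psi(z)=\tn{z}-\ln(1+\tn{z})-\ip{z}{w}.
\]
Then $\Psi(0)=0$ and $\Psi(z)\ge\delta\tn{z}-\ln(1+\tn{z})\ge-\ln(1/\delta)\ge-\Lambda$. Along any ray, the derivative of $\Psi$ at norm $r\ge1/\delta-1$ is at least $1-1/(1+r)-\tn{w}_*\ge0$. Hence the rescaling step does not increase $\Psi$.

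The function $s\mapsto\sqrt s-\ln(1+\sqrt s)$ has derivative $1/(2+2\sqrt s)$, so it is concave. Together with \eqref{eq:smooth}, this gives
\[
\Psi(z_t+h)\le\Psi(z_t)+\ip{h}{w_t-w}+jp_t\tn{h}^2\qquad\text{for all }h.
\]
Take $h=-\eta(g_t+\delta z_t)$ and sum over $I$, where the last iterate is taken before any restart. Using $\delta\tn{z_t}\le1$ and Lemma~\ref{lem:event}(c), we obtain
\begin{align}
\sum_{t\in I}\ip{g_t+\delta z_t}{w_t-w}
&\le\frac\Lambda\eta+2j\eta\sum_{t\in I}\big(p_t\|g_t\|^2+1\big)\notag\\
&\le\frac{V\Lambda}{\delta}+6j\delta T+4jV\Lambda\le\frac{11jV\Lambda}{\delta}.\label{eq:md}
\end{align}

Next apply \eqref{eq:convex} to $z=p_tz_t$. For this vector, $J(z)=w_t$, $\tn{z}=1-p_t$ and $\ip{z}{w_t}=(1-p_t)^2$. Hence
\[
2p_t\ip{z_t}{w_t-w}\ge(1-p_t)^2-\|u\|^2+\frac1{2j}\tn{w-w_t}_*^2.
\]
The norm $\tn{w-w_t}_*$ is at least each of $\|u-x_t\|$ and $\|w-w_t\|$. Therefore
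\begin{equation}\label{eq:credit}
\delta\ip{z_t}{w_t-w}\ge\frac{\delta}{8jp_t}\big(D_t(u)+\|w-w_t\|^2\big)-\delta.
\end{equation}

By Lemma~\ref{lem:est},
\[
\theta_t^\top(x_t-u)=\ip{A\theta_t}{w_t-w}\le\ip{\ell_t}{w_t-w}+2\lambda_j\epsilon.
\]
Combine this with Lemma~\ref{lem:event}(a), \eqref{eq:md} and \eqref{eq:credit}. The terms in $\|w-w_t\|^2$ cancel, leaving
\[
\sum_{t\in I}\Big[\theta_t^\top(x_t-u)+\frac{\delta}{8jp_t}D_t(u)\Big]\le\frac{11jV\Lambda}{\delta}+\delta T+B_j+2\lambda_j\epsilon|I|.
\]

For a general $u\in\K$, apply this bound to $(1-\delta)u$. Each summand changes by at most $2\delta+2\delta/8\le3\delta$. The lemma follows because $11jV\Lambda/\delta+4\delta T\le B_j$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
Let $\tn{w}_{k,*}\le1$ and $u=A_k^\top w\in\K$. By \eqref{eq:A},
$\theta_t^\top(x_t-u)=\ip{A_k\theta_t}{J_k(A_kx_t)-w}$.
Lemmas~\ref{lem:est} and~\ref{lem:event}(b) therefore give
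\begin{multline}\label{eq:two}
\Big|\sum_{t\in I}\theta_t^\top(x_t-u)-\sum_{t\in I}\ip{g_t^k}{J_k(A_kx_t)-w}\Big|\\
\le\sum_{t\in I}\frac{\delta}{16kp_t}D_t(u)+B_k+2\lambda_k\epsilon|I|.
\end{multline}
Every $u\in\K$ arises in this way from $w=J_k(A_ku)$, so \eqref{eq:two} implies (a).

The other direction of \eqref{eq:two} gives
\[
U_k(I)\le\max_{u\in\K}\sum_{t\in I}\Big[\theta_t^\top(x_t-u)+\frac{\delta}{8kp_t}D_t(u)\Big]+B_k+2\lambda_k\epsilon|I|.
\]
If $j$ is admissible, then $D_t\ge0$, $k>j$ and Lemma~\ref{lem:phase} bound the maximum by $2B_j+2\lambda_j\epsilon T$. Since $2B_j\le B_k$ and $\lambda_k\le\lambda_j$, this proves (b). \qed
\end{proof}

\end{document}
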